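# The Range of Inhibition for Long Discrete-attractor-like Steps in Continuous Attractor Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous attractor neural network can follow a uniformly moving input in steps, much as hippocampal activity does during replay. Fung and Fukai found this behavior for a Gaussian input and attributed it to a marginal range of inhibition. Here, we determine how far that range extends for long, sharply defined steps, in the full neural field and with an input of any shape. Let $\tilde k$ be the inhibition relative to its critical value, and $L$ the step length in units of the coupling range. We prove that such steps are impossible above the threshold $\tilde k=1+(\Gamma^2+o(1))/L$, where $\Gamma^2=1.93\ldots$ is explicit. At every positive inhibition below this asymptotic threshold, a suitably designed slow, weak, excitatory input produces stable periodic steps. For $\tilde k\le4/5$, a designed input of both signs produces true jumps of unbounded length, in which the activity dies at one location and reappears at another.

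---

Hippocampal place cells generate sequences that represent paths through the environment. Pfeiffer and Foster found that the location decoded from these sequences hovers at one place and then jumps to the next, in time with the slow-gamma rhythm [1].

Fung and Fukai showed that a continuous attractor neural network (CANN) can behave similarly, even when its input has constant strength and speed [2]. Their evidence came from a two-variable approximation and from simulations with a Gaussian input. They concluded that the behavior needs inhibition that is neither too strong nor too weak, and they expected the shape of the input to be inessential. Non-uniform responses to moving stimuli also occur in ring models [3] and in fields with adaptation [4,5] or with delays and flashed input [6]. Limits on the speed of smooth tracking were estimated in [7,8], and [8] observed that a strong input can teleport an activity packet. The slow extinction of a packet near a saddle-node was analyzed in [9].

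However, to our knowledge, neither the existence of steps in the full field equation of [2] nor a bound on their length has been proved. Here, we prove both, with matching constants.

We use the model

$$\partial_tu=-u+g\,K*u^2+I(x-vt),\qquad g=\frac1{\epsilon+\|u\|_2^2},\qquad \epsilon=\frac{\tilde k}4, \tag{1}$$

where $x\in\mathbb R$, $v>0$, $K(x)=c(2\pi)^{-1/2}e^{-x^2/2}$ and $c=(8\pi)^{1/4}$. The input profile $I$ and the initial state belong to $L^2$. This is Eq. (1) of [2] with $a=\tau=1$ and $\tilde u=4cu/\tilde k$. (We read the exponent of the coupling there as $-x^2/2a^2$, as in [7] and as its stationary states require.)

Let $\varphi(x)=(2\pi)^{-1/4}e^{-x^2/4}$, and let a subscript denote translation, as in $\varphi_z=\varphi(\cdot-z)$. Then

$$K*\varphi^2=\varphi,\qquad \textstyle\int\varphi=c,\qquad \langle\varphi,\varphi_s\rangle=e^{-s^2/8}.$$

Without input, a packet $b\varphi_z$ keeps its shape and obeys $\dot b=-b+b^2/(\epsilon+b^2)$. Its two nonzero equilibria merge at $\tilde k=1$, $b=1/2$.

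To define tracking by steps, fix any $b_*\in(0,1/2)$. We call a solution an *$(\eta,L)$-staircase* if there are successive *dwells* $[t_n,t_n']$, $n\ge1$, of durations $T_n$, and locations $z_n$, with three properties:

1. At each time of the $n$th dwell, $\|\varphi*(u-b\varphi_{z_n})\|_\infty\le\eta$ for some $b\in[b_*,1/b_*]$.
2. $T_n\ge1/\eta$, $\ vT_n\ge L$ and $t_{n+1}-t_n'\le\eta T_n$.
3. The lags $vt_n-z_n$ are bounded.

Thus the activity, read out with the template $\varphi$, stands still while the input advances by at least $L$, and then catches up. We call a staircase *stable* if all initial states near it in $X=L^{3/2}\cap C_0$ also give $(\eta,L)$-staircases.

Our results involve the constant

$$\Gamma=\Big(\frac{9\pi}2\Big)^{1/4}\Big[1-\sum_{n\ge1}\binom{2n}{n}\frac{16^{-n}}{1-2^{1-2n}}\Big],\qquad\Gamma^2=1.93\ldots \tag{2}$$

**(A) Limit for all inputs.** *For every $\gamma>0$ there are $\eta>0$ and $L_0$ with the following property. If Eq. (1) has an $(\eta,L)$-staircase with $L\ge L_0$, for any $I$ and $v$, then $(\tilde k-1)L\le\Gamma^2+\gamma$.*

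**(B) The limit is attained.** *For all $\gamma,\eta>0$ there is $L_0$ with the following property. If $L\ge L_0$, $\tilde k>0$ and $(\tilde k-1)L\le\Gamma^2-\gamma$, then some smooth input with $0<I\le\eta$ and some speed $v$ give a stable $(\eta,L)$-staircase, which is periodic in the frame of the input.*

**(C) True jumps.** *For every $\eta>0$ there is $T_*$ with the following property. For all $L$ and $0<\tilde k\le4/5$, some smooth input, allowed to take both signs, and some speed give a stable $(\eta,L)$-staircase with $z_{n+1}-z_n\ge L$ and $t_{n+1}-t_n'\le T_*$. Between dwells,*

$$\|\varphi*(u-b\varphi_{z_n}-\alpha\varphi_{z_{n+1}})\|_\infty\le\eta\quad\text{with}\quad b(t)+\alpha(t)\le\tfrac12+\eta .$$

The threshold has a simple origin. A background of height $p$ supports the packet by an amount $\Gamma p$. If it extends over a length $L$, it also adds $p^2L$ to the inhibition. The largest net gain in $\epsilon$ is therefore $\Gamma^2/4L$.

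To prove these results, we first collect some facts about the critical packet. The nonzero spectrum of the compact operator $\mathcal Tr=2K*(\varphi r)$ consists of the simple eigenvalues $2^{1-n}$, $n\ge0$, with eigenfunctions of parity $(-1)^n$ [7]. Indeed, $\mathcal T\varphi_s=2e^{-s^2/8}\varphi_{s/2}$, so the Taylor coefficients in $s$ of $e^{s^2/6}\varphi_s$ are eigenfunctions. They are complete in $L^2(\varphi\,dx)$, where $\mathcal T$ is self-adjoint. The same expansion gives

$$\langle\varphi,(\lambda+1-\mathcal T)^{-1}\varphi_s\rangle=e^{-s^2/6}\sum_{n\ge0}\frac{(s^2/24)^n}{n!\,(\lambda+1-2^{1-2n})}. \tag{3}$$

Let $F(w)=-w+K*w^2/(\frac14+\|w\|_2^2)$ be the undriven field at $\tilde k=1$. Then

$$F(b\varphi_z)=F_0(b)\varphi_z,\qquad F_0(b)=-\frac{b(b-\frac12)^2}{\frac14+b^2}.$$

The linearization of $F$ at $\varphi/2$ is $\mathcal L=\mathcal T-1-\varphi\langle\varphi,\cdot\rangle$. Its zero eigenvalue is semisimple, with eigenvectors $\varphi,\varphi'$ and spectral projection $P$. The rest of its spectrum lies in $[-1,-\frac12]$.

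Let $\psi$ be the even solution of $(\mathcal T^*-1)\psi=\varphi$. Both $\psi$ and $\psi'$ have Gaussian decay, $\langle\psi,\varphi\rangle=1$, and $\mathcal L^*\psi=0$. As $\lambda\to0$, Eq. (3) becomes $-\langle\psi,\varphi_s\rangle$. Integrating it over $s$ gives $\int\psi=\Gamma$.

We also need a standard estimate for slowly varying operators. Let $A(q)$ be uniformly bounded and Lipschitz in $q$, with uniformly bounded resolvents on $\operatorname{Re}\lambda=-\frac13$. Suppose that its spectrum to the right of this line is one simple eigenvalue $\lambda(q)\ge-\frac14$, with projection $\pi$. If there is no such spectrum, set $\pi=0$ and $\lambda=-\frac14$. By contour integration, the norm

$$|r|=\|\pi r\|+\sup_{t\ge0}e^{t/4}\|e^{tA}(1-\pi)r\|$$

is Lipschitz in $q$ and uniformly equivalent to $\|r\|$. Hence $\dot r=A(q(t))r+f$ implies

$$\tfrac{d}{dt}|r|\le(\lambda+C|\dot q|)\,|r|+C\|f\|. \tag{4}$$

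Here $\|\cdot\|$ may be the norm of $L^2$, which we use for (A), or of $X$, which we use for (B) and (C).

Every state near the family $\{\varphi_z/2\}$ can be written as

$$w=b\varphi_z+r,\qquad P_zr=0. \tag{5}$$

Suppose that $\dot w=F(w)+f$ with $f$ small. We have $F(w)=F_0(b)\varphi_z+\mathcal L_zr+O\big((|b-\frac12|+\|r\|)\|r\|\big)$ and $P_z\dot r=-\dot z(\partial_zP_z)r$. Projecting, and applying Eq. (4) to $A=\mathcal L_z-P_z$, we obtain

$$\begin{gathered}\tfrac d{dt}|r|\le-\tfrac15|r|+C\|f\|,\qquad|\dot z|\le C(\|r\|+\|f\|),\\ \dot b=F_0(b)+\langle\psi_z,f\rangle+O\big((|b-\tfrac12|+\|r\|+\|f\|)\|r\|\big).\end{gathered} \tag{6}$$

A part of $f$ parallel to $\varphi_z$ enters only through $\langle\psi_z,f\rangle$.

We now prove **(A)**. Take any sequence of staircases with $\eta\to0$, $L\to\infty$ and $\liminf\tilde k\ge1$. It suffices to show that $\limsup(\tilde k-1)L\le\Gamma^2$, and we may pass to subsequences. Write $u=h(x-vt)+w$, where $h(x)=\int_0^\infty e^{-s}I(x+vs)\,ds$, so that

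$$\dot w=-w+gK*u^2. \tag{7}$$

Since $\|gu^2\|_1\le1$, the function $w-e^{-t}w(0)$ is uniformly bounded in $L^2$ and in $C^1_{x,t}$. For each staircase, choose a dwell so late that $e^{-t}\|w(0)\|\to0$. Put its location at $0$, call its duration $T$, and increase $L$ to $vT$. An overbar denotes the time average over this dwell.

The first step is to show that the input is weak. By property 1, $\varphi*h$ is the sum of a function bounded in $L^2$ and a function bounded by $\eta$. Thus $\overline{|\langle\varphi,h\rangle|}\le\eta+CL^{-1/2}$, and so $\overline{\langle\varphi,w\rangle}\ge b_*-o(1)$. On the other hand, Eq. (7) gives

$$\overline{\langle\varphi,w\rangle}\le C\,\frac{1+\|h\|^2/L}{1+\|h\|^2}+\frac CT .$$

Therefore $\|h\|$ is bounded.

Since $\overline{\int e^{-|x|}h^2dx}\le2\|h\|^2/L$, we can choose time origins, increasingly far from both ends of the dwell, for which $h\to0$ in $L^2_{\rm loc}(dx\,dt)$. Along a subsequence, $w$ converges locally and $g$ converges weakly to some $g_\infty$. By property 1, the limit of $w$ is $b(t)\varphi$ with $b\in[b_*,1/b_*]$ for all $t\in\mathbb R$. For almost every $t$,

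$$1/g=\epsilon+b^2+\|u-b\varphi\|^2+o(1).$$

Hence $\dot b=-b+g_\infty b^2\le F_0(b)$. So $b$ is nonincreasing and tends to $\frac12$ in both time directions, which forces $b\equiv\frac12$ and $g_\infty\equiv2$.

Because $\limsup g\le2$, it follows that $g\to2$ locally in measure. Thus $\epsilon\to\frac14$, and $\|u-\varphi/2\|\to0$ locally in measure. Equation (7) then gives $w\to\varphi/2$ in $L^2$, and therefore $\|h\|\to0$. The same argument now applies to any time origins far from the ends. After removing a time $\sqrt T$ from each end of the dwell, we have $\|w-\varphi/2\|=o(1)$ throughout it.

The second step is to show that the input is slow. Equation (6) applies with $\|f\|=o(1)$. Fix a small $d>0$. As long as $|b-\frac12|\le d$, we have $r=o(1)$, $\dot z=o(1)$ and $\dot b=F_0(b)+o(1)$, so $b$ cannot reach $\frac12+d$.

If $b$ reached $\frac12-d$, then $w$ would follow an undriven packet toward zero. It would be trapped there, because $\frac d{dt}\|w\|\le-\|w\|+C(\|w\|+\|h\|)^2$, and no further dwell could occur. Hence the packet survives forever. Properties 1 and 3 then give $v\le\sup|\dot z|=o(1)$, so that $1/T=o(1/L)$.

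The last step is to average the equation for $b$. We may assume $\tilde k\ge1$. Put $\Lambda=\epsilon-\frac14+\|h\|^2$ and $j(t)=\int e^{-|x|}|h|\,dx$, so that $\overline{j^2}\le4\|h\|^2/L$. The forcing is

$$f=gK*(2wh+h^2)-\frac{g\,(\Lambda+2\langle w,h\rangle)}{\frac14+\|w\|^2}\,K*w^2 .$$

Thus $\|f\|\le C(\Lambda+j+\|r\|\|h\|)$. By Eq. (6), $\overline{\|r\|^2}\le C\overline{\|f\|^2}+o(1/T)$, so both of these averages are $o(\Lambda+1/L)$.

At the critical packet, the part of $f$ linear in $h$ is $(\mathcal L+1)h$. Since $\mathcal L^*\psi=0$,

$$\langle\psi_z,f\rangle=-\Lambda+\langle\psi,h\rangle+o(\Lambda+j)+O\Big(\|r\|\|h\|+\int e^{-|x|}h^2dx\Big).$$

Equation (6) also gives $\dot b\le\langle\psi_z,f\rangle+C(\|r\|^2+\|f\|^2)$, because $F_0$ absorbs the mixed term. By the Cauchy–Schwarz inequality,

$$\overline{\langle\psi,h\rangle}\le L^{-1}\|h\|\,\|\psi*1_{[0,L]}\|=(\Gamma+o(1))\|h\|L^{-1/2}.$$

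As $\overline{\dot b}=o(1/L)$, we conclude that

$$(1-o(1))\big(\epsilon-\tfrac14+\|h\|^2\big)\le\Gamma\|h\|L^{-1/2}+o(1/L). \tag{8}$$

Maximizing over $\|h\|$ gives $(4\epsilon-1)L\le\Gamma^2+o(1)$. This proves (A).

Both constructions use one device. We choose a background activity $H$ and a reference gain $g_0$, and set

$$I=H-vH'-g_0K*H^2. \tag{9}$$

Then $w=u-H(x-vt)$ obeys

$$\dot w=-w+gK*(w^2+2Hw)+(g-g_0)K*H^2. \tag{10}$$

Fine spatial texture in $H$ averages out of $K*(Hw)$ but survives in $K*H^2$. It therefore acts on the packet only when the gain departs from $g_0$.

To prove **(B)**, we use a long plateau carrying a faint texture whose variance grows linearly. Set

$$\ell=L+1,\qquad\rho=1/\ell,\qquad\kappa=\exp(-\ell^{1/4}),\qquad\omega=\kappa^{-1/50},$$

and let $\ell\to\infty$. We write $\tilde O(\kappa^n)$ for $O(\ell^C\kappa^n)$.

Let $J=[-\sqrt\ell,\ell+\sqrt\ell]$. Choose a smooth $\sigma$ that equals $1$ on $J$, is comparable to $e^{-\operatorname{dist}(x,J)}$, and satisfies $|\sigma^{(n)}|\le C_n\sigma$. Let $m=\sqrt{x+\ell}$ on $J$, cut off smoothly within distance $1$ of $J$. We take

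$$H=p\sigma+\sqrt{2\kappa}\,m\cos\omega x,\qquad g_0=1/b_0 .$$

The parameters $p\in[\Gamma/2\ell,\ell^{-1/2}]$, $b_0=\frac12+O(p)$ and $v=O(\kappa^2)$ will be fixed below. Equation (9) gives $I=(1+o(1))p\sigma$ pointwise, so $0<I\le\eta$.

We first construct approximate solutions with error $\tilde O(\kappa^3)$. They will be smooth, with all derivatives $\tilde O(1)$ in $L^1$. Repeated integration by parts then shows that the oscillating terms in Eq. (10) are smaller than this error. It remains to solve

$$\dot w=-w+b^{-1}K*(w^2+2p\sigma w)+(b^{-1}-g_0)K*(p^2\sigma^2+\kappa m^2), \tag{11}$$

$$b=\epsilon+\kappa\|m\|_2^2+\|p\sigma+w\|_2^2. \tag{12}$$

Write $y=b-b_0$ and $\xi=z-vt$, where $z$ is the position of the packet. We work in the domain $|y|\le\kappa\ell^2$, $-3\le\xi\le\ell+3$.

For the background, let $\chi_b$ be the small zero of the right side of Eq. (11) at $\kappa=0$. By contraction, $\chi_{b_0}=0$, and $\chi_b$ and its derivatives in $b,b_0$ are $O(p^2\sigma)$. Define

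$$\mathcal G=1-2g_0K*(p\sigma\,\cdot),\qquad\zeta=g_0^2\,\mathcal G^{-1}K*m^2,\qquad R_0=-\mathcal G^{-1}\partial_b\chi_b|_{b=b_0}.$$

Contraction with an exponential weight shows that, on $J$, these functions agree with their analogues for an infinite plateau up to $\ell^Ce^{-\operatorname{dist}(x,\partial J)}$. The analogues are a constant $\bar\chi(b)$, a linear function $\zeta_1(x+\ell)$ with $\zeta_1\to4c$, and a constant $\bar R_0=O(p^2)$.

For the packet, note that $1-\mathcal T$ is invertible on even functions. For small $\theta$, the implicit function theorem gives an even solution $N_\theta=O(e^{-2|x|})$ of

$$N=K*(N^2+2\theta N),\qquad N_0=\varphi .$$

Here the subscript is a parameter. The packet feels the edges of $J$ only at order $\ell^Ce^{-\sqrt\ell}$, which is negligible.

Let $M(\theta)=\int(N_\theta^2+2\theta N_\theta)$. The derivative $n=\partial_\theta N|_{\theta=0}$ satisfies $n=\mathcal T(n+1)$, so

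$$M'(0)=2\langle\varphi,n+1\rangle=2\langle\psi,(\mathcal T-1)(n+1)\rangle=-2\Gamma. \tag{13}$$

Our approximate solution is

$$W=[\chi_b-\kappa y\zeta+\dot bR_0](x-vt)+[bN_\theta+\dot bR_1+\kappa yR_2](x-z).$$

Here $b\theta=p+\bar\chi(b)-\kappa y\zeta_1(\xi+\ell)$ is the background level under the packet. The velocities $\dot b,\dot z=\tilde O(\kappa^2)$ are the functions of $(b,\xi)$ given in Eq. (15) below. Substitution shows that Eq. (11) holds up to $\tilde O(\kappa^3)$ in $X$ if $\dot z=-D\kappa y$ and

$$\begin{aligned}(\mathcal T_\theta-1)R_1&=\partial_b(bN_\theta)-2\bar R_0K*N,\\(\mathcal T_\theta-1)R_2&=2\zeta_1K*(xN)+Db_0N'.\end{aligned}$$

In these equations $\mathcal T_\theta=2K*((N+\theta)\,\cdot)$, the derivative $\partial_b$ includes the dependence of $\theta$ on $b$, and all coefficients are evaluated at $\kappa=0$, $b=b_0$.

The first equation has an even solution $R_1\to\varphi$. The second has an odd solution when its right side is orthogonal to the adjoint null vector $(N+\theta)N'$. This fixes

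$$D=\frac{\zeta_1\|N\|_2^2}{2b_0\int(N+\theta)N'^2},$$

which has a positive limit.

The terms odd about the packet drop out of Eq. (12). Up to $\tilde O(\kappa^3)$, it reads

$$E(b)+\kappa y(k_1\xi+k_2)+k_3\dot b=0,$$

where

$$E(b)=\epsilon+\kappa\|m\|_2^2+\|p\sigma+\chi_b\|_2^2+b^2M\Big(\frac{p+\bar\chi(b)}b\Big)-b$$

and the constants are

$$\begin{gathered}k_1=-b_0\zeta_1M'(p/b_0)\to4c\Gamma,\qquad k_2=k_1\ell-2\langle p\sigma,\zeta\rangle,\\ k_3=2\langle p\sigma,R_0\rangle+2b_0\bar R_0\textstyle\int N+2\langle p+b_0N,R_1\rangle\to1.\end{gathered}$$

Since $p^2\ell\le1$, we have $E'(b)=2b-1+O(p)$, also after differentiation in $b$ and $b_0$. Choose $b_0$ so that $E'(b_0)=-\kappa k_2$, and put $k_0=E''(b_0)/2\to1$. We then require $E(b_0)=\kappa^2\rho^2k_1^2/k_0$. By Eq. (13), this condition is

$$\tilde k=1+4\Gamma p-4p^2\ell\,(1+o(1)). \tag{14}$$

The right side is continuous in $p$. It equals $1+(\Gamma^2+o(1))/\ell$ at $p=\Gamma/2\ell$ and is negative at $p=\ell^{-1/2}$. Every $\tilde k$ allowed in (B) is therefore obtained for some $p$. With these choices, $W$ solves Eq. (10) up to $\tilde O(\kappa^3)$ when

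$$k_3\dot b=-\big(k_0y^2+k_1\kappa\xi y+\kappa^2\rho^2k_1^2/k_0\big),\qquad\dot z=-D\kappa y. \tag{15}$$

To pass to exact solutions, we use the attracting-manifold theorem in the following form [10, Chap. 9]. Let $\dot r=A(q)r+G_1(q,r)$ and $\dot q=G_2(q,r)$, with $q\in\mathbb R^n$ and $r$ in a ball of a Banach space. Suppose that $e^{tA(q)}$ decays exponentially, uniformly in $q$, and that $A,G_1,G_2$ are bounded in $C^{13}$. Suppose also that $G_1,G_2$ are sufficiently small in $C^1$, with $G_1$ small compared with the radius. Then there is a unique invariant graph $r=\mathcal R(q)$, whose $C^{12}$ norm is controlled by these bounds. It attracts at a uniform exponential rate, with asymptotic phase.

In our case $|H^{(n)}|\le Cp\sigma$ for $n\le14$, $\|p\sigma\|_3\to0$ and $\epsilon+\|H\|_2^2\to\frac14$. Hence the field in Eq. (10) tends to $F$ in $C^{13}$ on bounded sets of $X$. The theorem applies in the coordinates (5), with a cutoff in $b$ and with $vt$ and $v$ included in $q$. By uniqueness, the manifold respects translations.

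Along Eq. (15), exponential attraction brings $W$ within $\tilde O(\kappa^3)$ of the manifold in time $\ln^2\kappa$. During that time, $(b,\xi)$ moves by only $\tilde O(\kappa^2)$. Thus $W$ is this close to the manifold on a slightly smaller domain. The parameters of $W$ are related to the coordinates (5) by a map that is $C^1$-close to the identity and has derivatives $\tilde O(1)$. In these parameters, the exact flow on the manifold is Eq. (15) with errors $\tilde O(\kappa^3)$, whose twelfth derivatives are $\tilde O(1)$.

Now set $y=-\kappa k_1Y/k_0$ and $v=D\kappa^2k_1V/k_0$, and let primes refer to the time $\kappa k_1t/k_3$. The rescaled errors are $\tilde O(\kappa)$, with twelfth derivatives $\tilde O(\kappa^{-2})$. By interpolation they are $\tilde O(\kappa^{1/4})$ in $C^3$. Absorbing the error of the $z$ equation into $Y$, we obtain the exact planar system

$$Y'=\Phi:=Y^2-\xi Y+\rho^2+e,\qquad\xi'=\hat\kappa(Y-V),\qquad z'=\hat\kappa Y. \tag{16}$$

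It holds for $|Y|\le3\ell$ and $-1\le\xi\le\ell+1$, with $\hat\kappa=Dk_3\kappa/k_0$. The error $e$ depends continuously on $V$, and its $C^2$ norm is $\tilde O(\kappa^{1/4})$, smaller than any power of $\rho$.

The orbit we seek is a canard cycle, which follows first an attracting and then a repelling branch of $\Phi=0$. Such cycles, and their construction by matching forward and backward orbits, are classical [11,12]. Canards in neural fields were studied in [13]. We give a direct argument because we need uniformity in $\ell$.

Let $V\in[\rho/2,2\rho]$. On the line $Y=V$ we have $\Phi_\xi<0$, so there is exactly one equilibrium $(V,\xi_V)$, and its Jacobian determinant is positive. Follow the orbit of the point $(V,\ell)$ in both time directions. The forward, *lower* arc enters $Y<V$, and the backward, *upper* arc enters $Y>V$. Both move toward smaller $\xi$.

The arcs stay in $0<Y<2\ell$, because $\Phi>0$ on the boundary of this strip. They stay in $\xi>-\rho$, because $\Phi\ge\rho^2/2$ for $\xi\le0$, whereas $\xi'=\tilde O(\kappa)$. Each arc therefore returns transversally to $Y=V$ or converges to the equilibrium. Call the final values of $\xi$ on the lower and upper arcs $\xi_+$ and $\xi_-$.

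If an arc converges without crossing $Y=V$, the eigenvalues of the equilibrium are real. It is then a hyperbolic sink (lower arc) or source (upper arc). Consequently $\xi_\pm$ are continuous in $V$, and the two arcs cannot both converge.

For $\xi\ge8\rho$ we have $\Phi\le-\rho^2/2$ in the band $2\rho^2/\xi\le Y\le\xi/2$. After a time $\tilde O(1)$, and for as long as $\xi\ge8\rho$, it follows that

$$Y\le2\rho^2/\xi\ \text{ on the lower arc},\qquad Y\ge\xi/2\ \text{ on the upper arc}. \tag{17}$$

Take $V=\rho/2$. The upper arc must cross $Y=\rho$ at a point where $\Phi\ge0$, so $\xi_-\le2.1\rho$. In the slab $2.2\rho\le\xi\le2.3\rho$, we have $\Phi\ge\rho^2/11$ unless $\rho/2<Y<2\rho$. The lower arc cannot cross this slab, so $\xi_+\ge2.2\rho$. For $V=2\rho$, the same arguments apply with the arcs exchanged. Hence $\xi_+=\xi_-$ for some $V$, and the arcs form a periodic orbit.

We next bound the time that this cycle spends in $\xi\le8\rho$. Put $\Delta=Y-V$ and $\Xi=\xi-\xi_V$. Then $\Delta'=\lambda\Delta-k_4\Xi+O(\Delta^2+\Xi^2)$ for constants $\lambda$ and $k_4\approx V$. The function $\mathcal H=\hat\kappa\Delta^2+k_4\Xi^2$ satisfies

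$$\mathcal H'=2\hat\kappa\lambda\Delta^2+\Xi'\,O(\mathcal H/\kappa).$$

Let $\Xi_0<0$ be the minimum of $\Xi$ on the cycle. Follow the cycle from that point, forward if $\lambda\le0$ and backward otherwise. If $|\Xi_0|\le\kappa$, then $\mathcal H$ grows by at most a bounded factor before $\Xi$ reaches $\kappa$. Thus $|\Xi_0|\ge\kappa/C$ in every case, and $\Delta'\ge\kappa^2$ at this point. Since $\Delta''=\Phi_Y\Delta'+\hat\kappa\Phi_\xi\Delta$, the value $|\Delta|=\kappa^2/2$ is reached within unit time on either side.

Wherever $\Phi=0$, we have $Y\ge\rho^2/2\ell$ and hence $\Phi_\xi<0$. Every critical point of $|\Delta|$ inside an arc is therefore a strict maximum. Each arc has only one, and Eq. (17) shows that $|\Delta|>\rho/3$ there.

The ratio $Q=\Delta'/\Delta$ satisfies $Q'=-Q^2+\Phi_YQ+\hat\kappa\Phi_\xi$. For a small constant $c_1$, this is at most $-\hat\kappa\rho/8$ whenever $|\xi|\le9\rho$, $|\Delta|\le\rho/3$ and $|Q|\le c_1\hat\kappa$. It follows that $|Q|>c_1\hat\kappa$ wherever $\xi\le8\rho$ and $0<|\Delta|\le\rho/4$ on the cycle. Otherwise $Q$ would vanish within a time $O(1/\rho)$ before or after, at a critical point with $|\Delta|\le\rho/3$.

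This part of the cycle thus lasts at most $C\ln(1/\kappa)/\hat\kappa$. The part with $\xi\le8\rho$ and $|\Delta|\ge\rho/4$ lasts at most $C/\hat\kappa$. By Eq. (17), the upper arc in $\xi\ge8\rho$ lasts at most $C(\ln\ell)/\hat\kappa$. These times add up to at most $C\ell^{1/4}/\hat\kappa$.

The remainder, the lower arc in $\xi\ge8\rho$, is the dwell. By Eq. (17), the packet moves during it by at most

$$\tilde O(\kappa)+8\rho\ln(\ell/8\rho)=o(1).$$

The input therefore advances by $\ell+o(1)>L$, in a time of order $\ell^2/\hat\kappa$. Since $\|H\|_\infty\to0$, properties 1–3 hold.

Finally, the divergence of Eq. (16) is $\Phi_Y$. It is at most $-\xi/2$ on the dwell, where its integral is below $-\ell^3/9\hat\kappa$. The rest of the cycle contributes at most $C\ell^{5/4}/\hat\kappa$. The cycle is thus exponentially attracting within the manifold, and hence in $X$. This proves (B).

To prove **(C)**, we use a strong texture, which is invisible to the critical packet but creates a new packet when the old one dies. We choose small numbers $d$, $v$ and $\delta$, in this order, and set $g_0=2$.

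Because $\epsilon\le\frac15$, there are smooth, compactly supported $H\ge0$ with

$$\epsilon+\|H\|_2^2=\tfrac14+\delta,\qquad\|H\|_1\to0,\qquad K*H^2\to\varphi/20\ \text{ in }X.$$

To obtain them, start from the measure $\varphi^2dx/20$ and spread the remaining mass uniformly over a very long interval. Approximate the result by finitely many point masses, and let $H^2$ consist of narrow spikes with these masses. The field in Eq. (10) then converges, uniformly on bounded sets, to that of

$$\dot w=-w+gK*w^2+\frac{g-2}{20}\varphi_{vt},\qquad\frac1g=\frac14+\delta+\|w\|_2^2. \tag{18}$$

We show that every solution of Eq. (18) starting within $d$ of $\varphi_{vt}/2$ makes one dwell and one jump, and returns within $d/2$ of $\varphi_{vt}/2$ in a bounded time. For a good enough $H$, Gronwall's inequality then gives a return within $d$ for Eq. (10). The cycle repeats forever, with $z_n=vt_n$, for an open set of initial states. We start the cycle at $t=0$, and $o(1)$ now refers to $v\to0$.

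In the first stage, the texture moves away from the packet. Let $\delta=0$ for the moment, so that every $\varphi_z/2$ is an exact solution. With $s=vt-z$, the linearization there is a translate of

$$\mathcal L^s=\mathcal T-1-(\varphi+\varphi_s/5)\langle\varphi,\cdot\rangle .$$

Apart from the translation mode, its spectrum in $\operatorname{Re}\lambda>-\frac12$ consists of the zeros of

$$\mathcal D(\lambda)=1+\frac1{\lambda-1}+\frac15\langle\varphi,(\lambda+1-\mathcal T)^{-1}\varphi_s\rangle .$$

The poles in Eq. (3) are real and their residues are nonnegative. Hence there is exactly one such zero, and it is simple, real and less than $1$. It satisfies

$$\lambda=-\frac15e^{-s^2/6}\Big[1-\sum_{n\ge1}\frac{(s^2/24)^n}{n!}\,\frac{1-\lambda}{\lambda+1-2^{1-2n}}\Big].$$

Thus $\lambda\ge-\frac15$, so the last fraction is at most $4$, and

$$\lambda\le\mu(s):=\tfrac45e^{-s^2/8}-e^{-s^2/6}.$$

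On $s\ge0$, the function $\mu$ changes sign once, from negative to positive. Its integral is negative, because $\frac45\sqrt8<\sqrt6$. Therefore $\int_0^S\mu\le-2c_0\min(S,1)$ for some $c_0>0$. The early contraction outweighs all later growth, as in delayed loss of stability [14].

Let $\Pi$ be the part of $P$ that projects onto $\varphi'$, and write $w=\varphi_z/2+r$ with $\Pi_zr=0$. Then $\dot z=O(\|r\|)$ and $\dot r=Ar+O(\|r\|^2)$, where $A$ is a translate of $(1-\Pi)\mathcal L^s-\Pi$. The resolvent bound needed for Eq. (4) is uniform in $s$, since $\mathcal D$ has no zero on $\operatorname{Re}\lambda=-\frac13$ and tends to $\lambda/(\lambda-1)$ as $|s|\to\infty$. Hence

$$\tfrac d{dt}|r|\le\big(\mu(vt-z)+Cv+C|r|\big)|r|.$$

While $\int|r|\,dt=O(d)$, we have $z=O(d)$, which changes the time integral of $\mu$ by only $O(d)\min(t,1/v)$. For small $d$, a continuity argument gives

$$|z|\le Cd,\qquad\|r\|\le Cd\,e^{-c_0\min(t,1/v)+Cvt}\qquad(0\le t\le v^{-3/2}).$$

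So $w$ stays within $Cd$ of $\varphi/2$ and ends within $o(1)$ of some $\varphi_z/2$. This conclusion persists for sufficiently small $\delta>0$.

In the second stage, the excess inhibition $\delta$ slowly wears the packet down. Starting from zero at $t=v^{-3/2}$, let $\beta$ solve

$$\dot\beta=-\beta+gK*\beta^2+\tfrac1{20}(g-2)\varphi_{vt},$$

with the gain $g(t)$ of the actual solution. While $g-2=O(d)$, a weighted supremum estimate gives $|\beta|\le Cd\,e^{-|x-vt|}$. Contraction also gives $\beta=\alpha\varphi_{vt}+O(v)$, where $\alpha=O(d)$ solves $\dot\alpha=-\alpha+g\alpha^2+(g-2)/20$.

The difference $\nu=w-\beta$ satisfies $\dot\nu=-\nu+gK*(\nu^2+2\beta\nu)$. Decompose it as in Eq. (5). Its forcing relative to $F$ is

$$f=-\vartheta\varphi_z+O(d\|r\|+e^{-s}),\qquad\delta/2\le\vartheta\le Cd^2.$$

The time integral of $e^{-s}$ is at most $Cv^{-1}\exp(-v^{-1/2})=o(1)$. By Eq. (6), as long as $|b-\frac12|\le d$, the quantities $\|r\|$, $\int\|r\|\,dt$ and $\int|\dot z|\,dt$ are all $o(1)$. These bounds preserve $g-2=O(d)$, because $\beta$ contributes only $O(d^2)+o(1)$ to $1/g$. Moreover,

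$$\dot b\le-\delta/2+C(\|r\|+e^{-s}).$$

Within time $1/\delta$, therefore, $b$ reaches $\frac12-d$ without having reached $\frac12+d$. This ends the dwell, during which the input has advanced by at least $v^{-1/2}\ge L$.

The third stage is the jump. On bounded time intervals, $w$ is now within $o(1)$ of $b\varphi_z+\alpha\varphi_{vt}$, where

$$\dot b=-b+gb^2,\qquad\dot\alpha=-\alpha+g\alpha^2+\frac{g-2}{20},\qquad\frac1g=\frac14+b^2+\alpha^2. \tag{19}$$

Initially $b=\frac12-d$ and $|\alpha|\le Cd$. Since $\dot b=-gb[\alpha^2+(b-\frac12)^2]$, the old packet decays exponentially. At $b=0$,

$$\dot\alpha=R(\alpha):=\frac{(\frac12-\alpha)\big[(\alpha-\frac15)^2+\frac1{100}\big]}{\frac14+\alpha^2}.$$

Thus $(b,\alpha)$ converges to the sink $(0,\frac12)$, uniformly over these initial values. After a time $T_*$ depending only on $d$, the state is within $d/2$ of $\varphi_{vt}/2$, as required.

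It remains to bound the sum $\Sigma=b+\alpha$. Since $g\ge2-4\alpha^2$, we have $\dot\alpha>0$ for small negative $\alpha$, so $\alpha\ge-Cd$ throughout. Consequently

$$\dot\Sigma=\tfrac9{10}-\Sigma-\tfrac g5\le R(\Sigma)+Cd,$$

which gives $\Sigma\le\frac12+Cd$. Taking $d$ small compared with $\eta$ proves (C).

Both constructions link movement to troughs of activity, as observed in [2], although the input does not oscillate in strength. In (B), the speed of the packet is proportional at leading order to the drop in its amplitude. In (C), when the two packets are equal, each has at most about half the resting amplitude.

The mechanisms differ, however. In (B) the packet slides to its next location, whereas in (C) it never visits the places in between. This difference is unavoidable near critical inhibition. The first two steps of the proof of (A) used only $\liminf\tilde k\ge1$. Hence there is $k_*<1$ such that, for $\tilde k\ge k_*$, small $\eta$ and large $L$, every staircase eventually stays close to a single packet. The bound $4/5$ in (C) therefore cannot be raised to $1$. We have not determined its best value.

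The inputs in (B) and (C) are slow and finely textured, and they are designed for the given $\tilde k$ and $L$. In (B) the speed is also tuned. For the Gaussian input of [2] we prove only the limit (A), which does not exclude short steps at $\tilde k>1$. In our examples with weak inhibition, the background activity supplies the missing inhibition, so the marginal quantity is $\epsilon+\|H\|_2^2$. The prediction of [2] that partial suppression of inhibition impairs discrete states thus depends on the input.

In summary, a CANN driven by a rigidly moving input of suitable shape can track in long, sharp steps of length $L$ throughout the range $0<\tilde k<1+(\Gamma^2+o(1))/L$, and no input extends this range. Whether a Gaussian input can itself produce steps of unbounded length remains open.

---

[1] B. E. Pfeiffer and D. J. Foster, Science **349**, 180 (2015).

[2] C. C. A. Fung and T. Fukai, Phys. Rev. Lett. **122**, 018102 (2019); arXiv:1808.06889.

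[3] R. Ben-Yishai, D. Hansel and H. Sompolinsky, J. Comput. Neurosci. **4**, 57 (1997).

[4] S. E. Folias and P. C. Bressloff, SIAM J. Appl. Math. **65**, 2067 (2005).

[5] T. Chu, Z. Ji *et al.*, eLife **12**, RP87055 (2024).

[6] N. Parks and Z. P. Kilpatrick, arXiv:2601.19125 (2026).

[7] C. C. A. Fung, K. Y. M. Wong and S. Wu, Neural Comput. **22**, 752 (2010); arXiv:0808.2341.

[8] W. Zhong, Z. Lu, D. J. Schwab and A. Murugan, arXiv:1809.11167 (2018).

[9] Z. P. Kilpatrick, arXiv:1505.06257 (2015).

[10] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Mathematics 840 (Springer, 1981).

[11] E. Benoît, J.-L. Callot, F. Diener and M. Diener, Collect. Math. **32**, 37 (1981).

[12] M. Krupa and P. Szmolyan, J. Differential Equations **174**, 312 (2001).

[13] D. Avitabile, M. Desroches and E. Knobloch, Phys. Rev. E **95**, 042205 (2017); arXiv:1702.00079.

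[14] A. I. Neishtadt, Differential Equations **23**, 1385 (1987).
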